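# A Quadratically Convergent Trust-Region Algorithm for Degenerate Analytic Inequality Constrained Problems with Bounded Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic trust-region algorithm, using only first and second derivatives, for optimization with any number of nonlinear inequality constraints. Suppose that the data are analytic, or subanalytic with locally Lipschitz Hessians, and that the merit functions have uniformly bounded level sets. Then, in exact arithmetic, the whole sequence of iterates converges Q-quadratically, and each late iteration takes a bounded, problem-dependent number of Newton steps. No constraint qualification, strict complementarity, second-order condition or isolated solution is assumed. The limit is a critical point of the constraint violation, and it is feasible if the starting point is. At a feasible limit the KKT residual tends to zero R-quadratically, even if no multiplier exists. For nonanalytic data the rate is retained when the iterates converge to a nondegenerate minimizer. No deterministic method has this rate on all $C^\infty$ problems.

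*Key words:* Inequality constraints; Trust-region method; Degenerate solution; Puiseux series; Quadratic convergence.

## 1. Introduction

Consider the problem

$$\min f(x)\quad\text{s.t.}\quad H(x)\le 0, \tag{1.1}$$

where $x\in R^n$, $H=(h_1,\dots,h_m)^T$, and $f$ and the $h_i$ have locally Lipschitz Hessians. There is no restriction on $m$, and an equality may be entered as two inequalities.

Tong and Zhou [23] gave an interior trust-region algorithm for (1.1) when $m\le n$ and all constraint gradients are uniformly linearly independent. Their Theorem 6.2 shows that a KKT residual tends to zero along a subsequence. Their Theorem 7.1 gives a quadratic rate, provided that the iterates converge to a point satisfying strict complementarity and the second-order sufficient condition. Their method needs such conditions: for $\min x^2/2$ subject to $x\ge0$, its Newton step only halves $x$.

The conditions have been weakened in several ways. The paper [16] removes strict complementarity for bound constraints. Stabilized SQP methods [14], [11], [13] need no constraint qualification, but keep a second-order sufficient condition. The method of [10] assumes a Lipschitz error bound. The paper [3] obtains order $3/2$ from quadratic growth and the Mangasarian–Fromovitz condition. For semialgebraic data and under a constraint qualification, [5] and [20] prove convergence of the whole sequence with no second-order condition, but their rates are sublinear in general. Recent residual bounds that avoid the classical qualifications, such as [17], are also sublinear. All superlinear results that we know for globally convergent methods for (1.1) assume some regularity of the solution.

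We show that analytic problems need no such assumption. If the level sets are bounded, Algorithm 5.1 converges Q-quadratically and comes within $\varepsilon$ of its limit after $O(\log\log(1/\varepsilon))$ evaluations (Theorem 7.1). Convergence is part of the conclusion. The limit is feasible if the start is feasible or the rank condition of [23] holds, and it is then a KKT point under weak constraint qualifications (Theorem 6.1). The rate also holds for nonanalytic data under the local hypotheses of [23].

The closest earlier idea is the power series endgame of Morgan, Sommese and Wampler [19], which estimates a singular endpoint of a homotopy path by fitting a fractional power series. Extrapolation along penalty paths goes back to [12]. Square-root parametrizations give superlinear methods for degenerate linear complementarity problems [22], and [4] studies analytic reparametrizations of semidefinite central paths. The use of a generic centre to regularize a path comes from [6]. Deflation, see [15], restores a local quadratic rate for singular equations by means of higher derivatives. Our contribution is to show that extrapolation of a *fixed* degree overcomes the ill-conditioning of the path even when the parameter is squared at each iteration. We also build it into a globally convergent method that knows neither the path nor its exponents.

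The result has limitations. An iteration takes several Newton steps, where [23] takes one. The bound on their number and the start of the fast phase depend on the problem, so we claim no uniform complexity bound. We assume bounded level sets and locally Lipschitz Hessians throughout, whereas the global theorem of [23] assumes uniform bounds on $C^2$ data. The limit of a nonconvex problem need not be a minimizer. Finally, the analysis is in exact arithmetic, and an implementation would need extended precision.

Section 2 rewrites the KKT conditions as equations, and Section 3 recalls Newton's method. The trial steps and the algorithm are described in Sections 4 and 5. Section 6 treats global convergence, Section 7 proves the main theorem, and Section 8 gives examples.

Norms are Euclidean. We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. Scalar operations act on vectors componentwise. The letter $K$ denotes positive constants that may change from line to line and do not depend on $k$, $\mu$ or the degree $p$ introduced below.

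## 2. Optimality conditions

Put

$$A(x)=(\nabla h_1(x),\dots,\nabla h_m(x)),\qquad l(x,\lambda)=f(x)+\lambda^TH(x),\qquad P(x)=\frac13\sum_{i=1}^m h_i(x)_+^3 .$$

As in [24], one vector $z\in R^m$ represents both the multiplier $z_+^2$ and the slack $z_-^2$. Fix a unit vector $e\in R^n$. For a *centre* $c\in R^n$, a parameter $\mu$ and $u=(x,z)$, define

$$G_\mu(u)=\begin{pmatrix}\nabla f(x)+A(x)z_+^2+\mu(x-c-\mu e)\\ H(x)+z_-^2-\mu z\end{pmatrix}. \tag{2.1}$$

With $Z_\pm=\operatorname{diag}(z_\pm)$, its Jacobian is the locally Lipschitz matrix

$$G_\mu'(u)=\begin{pmatrix}\nabla_x^2l(x,z_+^2)+\mu I&2A(x)Z_+\\ A(x)^T&-\mu I-2Z_-\end{pmatrix}. \tag{2.2}$$

For $\mu>0$ the merit function is

$$\Phi_\mu(x)=f(x)+\mu^{-2}P(x)+\frac\mu2\|x-c-\mu e\|^2. \tag{2.3}$$

The function $t\mapsto\mu t-t_-^2$ has derivative at least $\mu$, so it has an inverse $\zeta_\mu$ with Lipschitz constant $1/\mu$. Set $U_\mu(x)=(x,\zeta_\mu(H(x)))$.

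**Proposition 2.1.** *(i) A point $x$ is a KKT point of (1.1) if and only if $G_0(x,z)=0$ for some $z$.*

*(ii) Let $\mu>0$ and $(x,z)=U_\mu(x)$. Then*

$$G_\mu(U_\mu(x))=\begin{pmatrix}\nabla\Phi_\mu(x)\\0\end{pmatrix},\qquad \nabla^2\Phi_\mu(x)=\nabla^2_xl(x,z_+^2)+\mu I+\frac2\mu A(x)Z_+A(x)^T. \tag{2.4}$$

*Moreover, $G'_\mu(U_\mu(x))$ is nonsingular if and only if $\nabla^2\Phi_\mu(x)$ is.*

*Proof.* (i) A zero of $G_0$ gives the multiplier $z_+^2$. Conversely, a multiplier $\lambda$ gives the zero $z=\sqrt\lambda-\sqrt{-H(x)}$.

(ii) We have $z_+=H(x)_+/\mu$, so (2.4) follows by differentiating (2.3). Since $Z_+Z_-=0$, the Hessian in (2.4) is the Schur complement of the invertible lower right block of (2.2). □

**Definition 2.1.** A KKT point $x^*$ with multiplier $\lambda^*$ is a *nondegenerate minimizer* if the active gradients are linearly independent, their multipliers are positive, and $\nabla_x^2l(x^*,\lambda^*)$ is positive definite on the subspace orthogonal to them.

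The limit point in Theorem 7.1 of [23] is of this kind.

**Proposition 2.2.** *Let $x^*\ne c$ be a nondegenerate minimizer, and let $u^*=(x^*,z^*)$ be the corresponding zero of $G_0$. Then $G_0'(u^*)$ is nonsingular, and there is a $C^1$ curve $u(\mu)=(x(\mu),z(\mu))$ with*

$$u(0)=u^*,\qquad G_\mu(u(\mu))=0,\qquad x'(0)\ne0 .$$

*For small $\mu>0$, the matrix $\nabla^2\Phi_\mu(x(\mu))$ is positive definite.*

*Proof.* We have $z_i^*>0$ for active $i$ and $z_i^*<0$ otherwise. Suppose $G_0'(u^*)(d,v)=0$. The second block shows that $d$ is orthogonal to the active gradients. The first block then gives $d^T\nabla_x^2l\,d=0$, so $d=0$. The active components of $v$ vanish by linear independence, and the others vanish by the second block. The implicit function theorem now gives the curve.

If $i$ is active, differentiating $h_i(x(\mu))=\mu z_i(\mu)$ gives $\nabla h_i(x^*)^Tx'(0)=z_i^*>0$. If no index is active, then $\nabla^2f(x^*)x'(0)=c-x^*\ne0$. In both cases $x'(0)\neq0$.

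Finally, suppose that unit vectors $d_\mu$ satisfy $d_\mu^T\nabla^2\Phi_\mu(x(\mu))d_\mu\le0$ along a sequence $\mu\to0$. By (2.4), any accumulation point $d$ is orthogonal to the active gradients and has $d^T\nabla_x^2l(x^*,\lambda^*)d\le0$. This contradicts Definition 2.1. □

## 3. Newton's method

For an integer $p\ge1$, let $\mathcal N_{\mu,p}(u)$ be the result of $\lceil\log_2(3p^2)\rceil$ Newton steps

$$u\leftarrow u-G_\mu'(u)^{-1}G_\mu(u).$$

It is undefined if a singular matrix is met. We use the following standard estimate.

**Lemma 3.1.** *Suppose that $G_\mu(u^*)=0$, that $\|G_\mu'(u^*)^{-1}\|\le\beta$, and that $G_\mu'$ is $L$-Lipschitz on the unit ball about $u^*$, where $\beta,L\ge1$. Let $M\ge2\beta L$ and $\|u-u^*\|\le1/M$. Then $\mathcal N_{\mu,p}(u)$ is defined, and*

$$\|\mathcal N_{\mu,p}(u)-u^*\|\le(M\|u-u^*\|)^{3p^2},\qquad \|u-u^*\|\le M\|G_\mu(u)\|. \tag{3.1}$$

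*Proof.* Let $t=\|u-u^*\|$. The perturbation lemma gives $\|G_\mu'(u)^{-1}\|\le2\beta$. Hence the error $t'$ after one step satisfies $t'\le\beta Lt^2$, so $Mt'\le(Mt)^2$. Induction gives the first bound. The second follows from $\|G_\mu(u)\|\ge t/\beta-Lt^2/2\ge t/(2\beta)$. □

## 4. Trial steps

Let $\bar x$ be the starting point. We measure progress on $\Phi_\mu$ by

$$r_\mu(x)=\max\big\{\|\nabla\Phi_\mu(x)\|,\ -\lambda_{\min}(\nabla^2\Phi_\mu(x)),\ \Phi_\mu(x)-\Phi_\mu(\bar x)-\sqrt\mu\big\}. \tag{4.1}$$

Comparison with a fixed point $\bar x$ is a known safeguard; see [18].

Iteration $k$ passes from $\mu_k$ to $\mu_{k+1}=\mu_k^2$. It uses a centre $c$, a degree $p\ge1$ and an integer $N\ge0$.

### 4.1. The extrapolation step

If $N=0$, let $\hat u=U_{\mu_k}(x_k)$.

If $N\ge1$, take the nodes

$$\nu_i=\mu_k(1-i\mu_k^p),\qquad i=0,\dots,p. \tag{4.2}$$

They lie in $[\mu_k/2,\mu_k]$ when $\mu_k\le1/2$. Let $w_i$ be the $x$-part of $\mathcal N_{\nu_i,p}(U_{\mu_k}(x_k))$. Let $Q$ be the vector polynomial of degree at most $p$ with $Q(\nu_i^{1/N})=w_i$ for all $i$. Put

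$$\hat x=Q(\mu_{k+1}^{1/N}),\qquad \hat u=U_{\mu_{k+1}}(\hat x). \tag{4.3}$$

In both cases the trial point $y_k$ is the $x$-part of $\mathcal N_{\mu_{k+1},p}(\hat u)$, provided that all Newton steps are defined.

### 4.2. The trust-region loop

The procedure $TR(\mu,x)$ is the classical trust-region method [7] applied to $\Phi_\mu$. It starts with radius $\delta=1$ from whichever point $w\in\{x,\bar x\}$ has the smaller value of $\Phi_\mu$. While $r_\mu(w)>\mu^p$, it computes a solution $d$ of

$$\min\ q(d)=\nabla\Phi_\mu(w)^Td+\tfrac12d^T\nabla^2\Phi_\mu(w)d\quad\text{s.t.}\quad\|d\|\le\delta. \tag{4.4}$$

Let $pred=-q(d)$ and $ared=\Phi_\mu(w)-\Phi_\mu(w+d)$. If $ared\ge pred/4$, it sets $w:=w+d$ and $\delta:=\min\{1,2\delta\}$. Otherwise it sets $\delta:=\delta/2$. The last $w$ is returned.

### 4.3. Multipliers and KKT residual

We set

$$\lambda_k=\mu_k^{-2}H(x_k)_+^2,\qquad \chi_k=\|\nabla_xl(x_k,\lambda_k)\|+\|\min\{\lambda_k,-H(x_k)\}\|. \tag{4.5}$$

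The last term equals $\|H(x_k)_+\|$. The residual is not scaled by the size of $\lambda_k$.

## 5. Statement of algorithm

Fix a list $(c_p,N_p)$, $p=1,2,\dots$, of pairs consisting of a rational point of the closed unit ball and a nonnegative integer. Every such pair must occur infinitely often. The same list serves for all problems in $n$ variables.

**Algorithm 5.1.**

*Step 0.* Choose $\bar x$. Set $p=1$, $(c,N)=(c_1,N_1)$, $\mu_0=\Delta_0=1/2$, $x_0=TR(\mu_0,\bar x)$ and $k=0$.

*Step 1.* Set $\mu_{k+1}=\mu_k^2$ and compute $y_k$ as in Section 4.1.

*Step 2.* The iteration is *successful* if $y_k$ is defined and

$$r_{\mu_{k+1}}(y_k)\le\mu_{k+1}^p,\qquad\|y_k-x_k\|\le\Delta_k. \tag{5.1}$$

In that case set $x_{k+1}=y_k$ and $\Delta_{k+1}=\min\{\mu_{k+1}^{1/p},\ p\|y_k-x_k\|^2\}$.

*Step 3.* Otherwise set $p:=p+1$ and $(c,N):=(c_p,N_p)$. With these new values, set $x_{k+1}=TR(\mu_{k+1},x_k)$ and $\Delta_{k+1}=\mu_{k+1}^{1/p}$.

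*Step 4.* Set $k:=k+1$ and return to Step 1.

**Remark 5.1.** At the start of iteration $k$, with the current $c$ and $p$,

$$\mu_k=2^{-2^k},\qquad p\le k+1,\qquad r_{\mu_k}(x_k)\le\mu_k^p. \tag{5.2}$$

## 6. Global convergence

The arguments of this section are the usual ones for penalty methods. They identify the point to which the rate of Section 7 refers.

### 6.1. Assumptions

The following are assumed in Sections 6 and 7.

**AS.1** The functions $f$ and $h_i$ are $C^2$ on $R^n$ with locally Lipschitz Hessians.

**AS.2** The set

$$X=\{x:\ \Phi_\mu(x)\le\Phi_\mu(\bar x)+2\ \text{ for some }\mu\in(0,1/2]\text{ and some }\|c\|\le1\}$$

is bounded.

By (2.3), AS.2 holds if $f$ is bounded below and $P$ is coercive. It also holds if $\bar x$ is feasible and $f+P$ is coercive.

### 6.2. Intermediate results

Let $\Omega$ be a closed ball containing all points within distance 1 of $X$. Every $x$ with $r_\mu(x)\le1$ lies in $X$. From (2.2), (2.3) and the Lipschitz bound on $\zeta_\mu$ we obtain, uniformly in $\mu\le1/2$ and $\|c\|\le1$:

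- **(L1)** On $\Omega$, the map $U_\mu$ is $K\mu^{-1}$-Lipschitz and $r_\mu$ is $K\mu^{-2}$-Lipschitz.
- **(L2)** For $x\in X$, the map $G_\mu'$ is $K\mu^{-2}$-Lipschitz on the unit ball about $U_\mu(x)$, since $\|z\|\le K/\mu$ there.

**Lemma 6.1.** *Every call of $TR$ terminates. Hence the algorithm is well defined, and $x_k\in X$ for all $k$.*

*Proof.* In the loop $\Phi_\mu(w)\le\Phi_\mu(\bar x)$, so $w\in X$ and the third entry of (4.1) is negative. Before termination, therefore, the gradient norm exceeds $\mu^p$ or the Hessian has an eigenvalue below $-\mu^p$. A step along the negative gradient or an eigenvector shows that $pred\ge\kappa\delta^2$. Also $|ared-pred|\le\kappa'\delta^3$. Here $\kappa,\kappa'>0$ are fixed during the call.

Thus all small radii are accepted, $\delta$ is bounded away from zero, and each accepted step lowers $\Phi_\mu$ by at least a fixed amount. Since $\Phi_\mu$ is bounded on $\Omega$, the loop is finite. □

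### 6.3. Global convergence

We use two weak constraint qualifications at a feasible point $x^*$. Each follows from the Mangasarian–Fromovitz condition.

- *Cone continuity* [2]: the cone generated by the vectors $\nabla h_i(x)$ with $h_i(x^*)=0$ is outer semicontinuous at $x=x^*$.
- *Error bound*: for $x$ near $x^*$, the distance from $x$ to the feasible set is at most $K\|H(x)_+\|$. Its use for bounding multipliers follows [1].

**Theorem 6.1.** *Let AS.1 and AS.2 hold.*

*(i) $\|\nabla_xl(x_k,\lambda_k)\|\le K\mu_k$ and $\nabla P(x_k)\to0$.*

*(ii) Suppose that $\bar x$ is feasible, or that every critical point of $P$ in the closure of $X$ is feasible. The latter holds if $A$ has rank $m$ there, or if the constraints are convex and consistent. Then every accumulation point is feasible and $\chi_k\to0$.*

*(iii) Let $x^*$ be a feasible accumulation point. It is a KKT point if cone continuity or the error bound holds at $x^*$. If the active gradients are linearly independent, the Hessian of the Lagrangian is positive semidefinite on the subspace orthogonal to them. If $f$ and all $h_i$ are convex, $x^*$ is a global minimizer.*

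*Proof.* (i) We have $\nabla\Phi_{\mu_k}(x_k)=\nabla_xl(x_k,\lambda_k)+\mu_k(x_k-c-\mu_ke)$, so (5.2) gives the first claim. Hence $A(x_k)\lambda_k=\mu_k^{-2}\nabla P(x_k)$ is bounded, which gives the second.

(ii) If $P(\bar x)=0$, then (5.2) gives $P(x_k)\le K\mu_k^2$. In the other case use (i). The two sufficient conditions follow from $\nabla P=AH_+^2$ and from convexity of $P$, respectively.

(iii) Pass to a subsequence converging to $x^*$. Components of $\lambda_k$ that are inactive at $x^*$ eventually vanish, and $A(x_k)\lambda_k\to-\nabla f(x^*)$. Cone continuity then gives the KKT conditions.

Under the error bound, put $v=\|H(x_k)_+\|$. If $v=0$, then $\lambda_k=0$. Otherwise let $w$ be a nearest feasible point to $x_k$. By (4.5), $\lambda_k^TH(x_k)\ge\|\lambda_k\|v/m$. Taylor's formula gives

$$0\ge\lambda_k^TH(w)\ge\|\lambda_k\|v/m-Kv\|A(x_k)\lambda_k\|-K\|\lambda_k\|v^2.$$

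Since $v\to0$, the $\lambda_k$ are bounded, and any of their accumulation points is a multiplier.

Under linear independence, $\lambda_k$ converges to the unique multiplier. Any $d$ orthogonal to the active gradients at $x^*$ is a limit of vectors $d_k$ orthogonal to the same gradients at $x_k$. By (2.4) and (5.2), $d_k^T\nabla_x^2l(x_k,\lambda_k)d_k\ge-2\mu_k\|d_k\|^2$ for large $k$, and we pass to the limit.

In the convex case $\Phi_\mu$ is convex. For every feasible $x$,

$$f(x_k)\le\Phi_{\mu_k}(x_k)\le\Phi_{\mu_k}(x)+\mu_k\|x-x_k\|\to f(x).\qquad\Box$$

## 7. Local analysis

The main theorem needs just **one** of the following assumptions.

**CS.1** The functions $f$ and $h_i$ are subanalytic. This includes all real analytic and all semialgebraic functions.

**CS.2** The sequence $x_k$ converges to a nondegenerate minimizer.

We first isolate a property that forces all late iterations to be successful.

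**Definition 7.1.** A pair $(c,N)$ of the list is *tracking* if there are integers $k_0,p_0$ and finitely many curves

$$x^j(\mu)=x^j(0)+v_j\mu^{\gamma_j}+o(\mu^{\gamma_j}),\qquad v_j\ne0,\quad\gamma_j>0, \tag{7.1}$$

such that the following hold at every iteration $k\ge k_0$ that uses $(c,N)$ and a degree $p\ge p_0$.

(a) For some $j$, $\|x_k-x^j(\mu_k)\|\le\mu_k^{p/2}$.

(b) For every such $j$, the point $y_k$ is defined and

$$\|y_k-x^j(\mu_{k+1})\|\le\mu_{k+1}^{p/2},\qquad r_{\mu_{k+1}}(y_k)\le\mu_{k+1}^p .$$

**Lemma 7.1.** *If some pair is tracking, only finitely many iterations are unsuccessful.*

*Proof.* Suppose not. Then the degree takes every positive integer value. Choose a large $p\ge p_0$ such that $(c_p,N_p)$ is the tracking pair and

$$p\ge\max_j\max\{2\gamma_j+2,\ 2/\gamma_j,\ 8/\|v_j\|\}.$$

Let $k$ be the first iteration with this degree, so that $\Delta_k=\mu_k^{1/p}$. Since $k\ge p-1$, we may take $k\ge k_0$ and $\mu_k$ as small as we wish.

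Choose $j$ as in (a). By (a), (b) and (7.1),

$$\tfrac12\|v_j\|\mu_k^{\gamma_j}\le\|y_k-x_k\|\le2\|v_j\|\mu_k^{\gamma_j}\le\mu_k^{\gamma_j/2}\le\mu_k^{1/p}. \tag{7.2}$$

So iteration $k$ is successful. By (b), property (a) holds at iteration $k+1$ with the same $j$. Hence (7.2) also holds at $k+1$, and

$$\|y_{k+1}-x_{k+1}\|\le2\|v_j\|\mu_k^{2\gamma_j}\le\frac8{\|v_j\|}\|y_k-x_k\|^2\le p\|y_k-x_k\|^2 .$$

Thus iteration $k+1$ is successful. By induction all later iterations are successful, a contradiction. □

**Lemma 7.2.** *Under CS.2, every pair $(c,0)$ with $c\ne x^*=\lim x_k$ is tracking.*

*Proof.* Take the curve $u(\mu)$ of Proposition 2.2. Its $x$-part has the form (7.1) with exponent 1.

We claim that $r_\mu(x(\mu))=0$ for small $\mu>0$. Only the third entry of (4.1) needs checking. Since $H(x(\mu))_+=O(\mu)$, we have $\Phi_\mu(x(\mu))=f(x^*)+O(\mu)$. If $\bar x$ is infeasible, then $\Phi_\mu(\bar x)\to\infty$. If it is feasible, passing to the limit in (5.2) gives $f(x^*)\le f(\bar x)\le\Phi_\mu(\bar x)$. In both cases the third entry is negative for small $\mu$.

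Theorem 6.1(i) and linear independence give $\lambda_k\to\lambda^*$. For inactive $i$ we have $\zeta_{\mu_k}(h_i(x_k))\to-\sqrt{-h_i(x^*)}$. Therefore $u_k:=U_{\mu_k}(x_k)\to u^*$.

Lemma 3.1 applies at $u(\mu)$ with one constant $M$ for all small $\mu$. At a late iteration using $(c,0)$, (2.4) and (5.2) give $\|u_k-u(\mu_k)\|\le M\mu_k^p$, which proves (a). They also give $\|u_k-u(\mu_{k+1})\|\le K\mu_k$, so

$$\|y_k-x(\mu_{k+1})\|\le(K\mu_k)^{3p^2}\le\mu_{k+1}^{3p^2/4}.$$

For $p\ge3$, this and (L1) prove (b). □

Under CS.1 we use the globally subanalytic sets, called *definable* below. They form an o-minimal structure with the following properties [8], [9].

- **(F1)** Semialgebraic sets and bounded subanalytic sets are definable. So is every set described by a first-order formula in definable sets. In particular $f$, $H$ and their first two derivatives are definable on $\Omega$.
- **(F2)** A definable set is a finite union of connected embedded $C^1$ manifolds. So a definable null set is nowhere dense, and a definable null subset of $R$ is finite.
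- **(F3)** A definable subset of $(0,\bar\mu)\times R^n$ with finite fibres is, after $\bar\mu$ is reduced, a finite union of graphs of definable maps on $(0,\bar\mu)$.
- **(F4)** If $g:(0,\bar\mu)\to R$ is definable, there is an integer $N\ge1$ such that, for small $\tau>0$, $g(\tau^N)$ is a convergent Laurent series in $\tau$ with finitely many negative powers. Hence, near 0, $|g|$ and $|g'|$ are bounded by a power of $1/\mu$, and a positive $g$ exceeds a power of $\mu$.

Call a centre $c$ *regular* if, for all sufficiently small $\mu>0$, the Hessian of $\Phi_\mu$ is nonsingular at each critical point of $\Phi_\mu$ in $\Omega$.

**Lemma 7.3.** *Under CS.1, the centres that are not regular form a nowhere dense null set. In particular, the list contains a regular centre.*

*Proof.* We have $\nabla\Phi_\mu=\mu(T_\mu-c)$ and $\nabla^2\Phi_\mu=\mu T_\mu'$, where

$$T_\mu(x)=x-\mu e+\mu^{-1}\nabla f(x)+\mu^{-3}\nabla P(x)$$

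is a $C^1$ map of $R^n$ into itself. Let $S$ be the definable set of pairs $(c,\mu)$, $0<\mu\le1/2$, such that $c=T_\mu(x)$ and $\det T_\mu'(x)=0$ for some $x\in\Omega$.

By Sard's theorem, each slice of $S$ with fixed $\mu$ is null. By Fubini's theorem, for almost every $c$ the slice with that $c$ is null, and hence finite by (F2). Every such $c$ is regular. The nonregular centres thus form a definable null set, and (F2) applies. □

The next lemma shows that degeneracy of the problem costs only fixed powers of $\mu$.

**Lemma 7.4.** *Let CS.1 hold, and let $c$ be regular with $\|c\|\le1$. There are positive integers $N,a,b$ and finitely many curves $x^j$ such that, with $u^j(\mu)=U_\mu(x^j(\mu))$, the following hold for all small $\mu>0$.*

*(i) The zeros of $r_\mu$ are the points $x^j(\mu)$. Each $x^j(\tau^N)$ extends to a nonconstant analytic function near $\tau=0$.*

*(ii) Lemma 3.1 applies to $G_\mu$ at $u^j(\mu)$ with $M=\mu^{-a}$. Also $\|du^j/d\mu\|\le\mu^{-b}$.*

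*(iii) If $r_\mu(x)\le\mu^b$, then $\|x-x^j(\mu)\|\le\mu^{-a}r_\mu(x)$ for some $j$.*

*Proof.* (i) The zeros of $r_\mu$ form a compact subset of $\Omega$. For small $\mu$ they are critical points with nonsingular Hessian, so they are finite in number. Property (F3) gives the curves. They are bounded, so (F4) gives the analytic extensions with a common $N$.

If a curve had the constant value $w$, then

$$\mu^{-2}\nabla P(w)+\nabla f(w)+\mu(w-c)-\mu^2e=0$$

for all small $\mu$. This is impossible because $e\ne0$.

(ii) By Proposition 2.1, $u^j(\mu)$ is a zero of $G_\mu$ with nonsingular Jacobian. The functions $u^j(\mu)$ and $\|G_\mu'(u^j(\mu))^{-1}\|$ are definable. Apply (F4) and (L2).

(iii) Let $\omega(\mu)$ be the minimum of $r_\mu$ on the compact set

$$\{x\in\Omega:\ \|U_\mu(x)-u^j(\mu)\|\ge\mu^a\ \text{ for all }j\},$$

with $\omega(\mu)=1$ if this set is empty. The function $\omega$ is definable, and it is positive by (i). After increasing $b$, (F4) gives $\omega(\mu)>\mu^b$.

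If $r_\mu(x)\le\mu^b$, then $x\in\Omega$, so $\|U_\mu(x)-u^j(\mu)\|<\mu^a$ for some $j$. By (3.1) and (2.4),

$$\|x-x^j(\mu)\|\le\mu^{-a}\|\nabla\Phi_\mu(x)\|\le\mu^{-a}r_\mu(x).\qquad\Box$$

**Lemma 7.5.** *Let CS.1 hold, let $c$ be a regular centre of the list, and let $N$ be as in Lemma 7.4. Then $(c,N)$ is tracking.*

*Proof.* The curves of Lemma 7.4 have the form (7.1). Let

$$p\ge p_0:=\max\{4(a+b+2),\ 2N(2a+5)\},$$

and write $\mu=\mu_k$. All smallness conditions on $\mu$ below are independent of $p$.

By (5.2) and Lemma 7.4(iii), $\|x_k-x^j(\mu)\|\le\mu^{p-a}\le\mu^{p/2}$ for some $j$. This proves (a). Fix any $j$ for which (a) holds. We prove (b) in three steps.

*The samples.* For $\mu\le1/4$ we have $\nu_i\ge\mu^2$ and $|\nu_i-\mu|\le p\mu^{p+1}\le\mu^{p/2}$. By (L1) and Lemma 7.4(ii),

$$\|U_\mu(x_k)-u^j(\nu_i)\|\le K\mu^{p/2-1}+\mu^{p/2-2b}\le\mu^{2a+2}\le\nu_i^{a+1}.$$

So Lemma 3.1 applies at every node to the same curve, and

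$$\|w_i-x^j(\nu_i)\|\le\mu^{3p^2},\qquad i=0,\dots,p. \tag{7.3}$$

*The predictor.* Put $\xi(\tau)=x^j(\tau^N)$, $\tau_i=\nu_i^{1/N}$ and $\hat\tau=\mu_{k+1}^{1/N}$. All these arguments lie in $[0,\tau_0]$, where $\tau_0=\mu^{1/N}$. Let $\tilde Q$ be the polynomial of degree at most $p$ that interpolates $\xi$ at $\tau_0,\dots,\tau_p$.

Cauchy's estimates give $R\in(0,1]$ and $B\ge1$ such that $\|\xi^{(s)}\|\le B\,s!\,R^{-s}$ on $[0,R]$ for all $s\ge0$. If $\tau_0\le\min\{R^2,B^{-2}\}$, the interpolation remainder satisfies

$$\|\tilde Q(\hat\tau)-\xi(\hat\tau)\|\le B(\tau_0/R)^{p+1}\le\tau_0^{p/2}=\mu^{p/(2N)}. \tag{7.4}$$

The derivative of $t^{1/N}$ is at least $1/N$ on $(0,1]$. By (4.2), distinct nodes $\tau_i$ therefore differ by at least $\tau_0\mu^p/N$. So each Lagrange basis polynomial has modulus at most $(N\mu^{-p})^p$ at $\hat\tau$. For $\mu\le1/(2N)$, (7.3) gives

$$\|Q(\hat\tau)-\tilde Q(\hat\tau)\|\le(p+1)N^p\mu^{2p^2}\le(2N)^p\mu^{2p^2}\le\mu^{p^2}. \tag{7.5}$$

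Adding (7.4) and (7.5), we obtain $\|\hat x-x^j(\mu_{k+1})\|\le2\mu^{p/(2N)}$.

*The corrector.* By (L1) and the choice of $p_0$,

$$\|\hat u-u^j(\mu_{k+1})\|\le K\mu^{p/(2N)-2}\le\mu^{2a+2}=\mu_{k+1}^{a+1}.$$

Lemma 3.1 shows that $y_k$ is defined and $\|y_k-x^j(\mu_{k+1})\|\le\mu_{k+1}^{3p^2}$. Since $x^j(\mu_{k+1})$ is a zero of $r_{\mu_{k+1}}$, (L1) gives

$$r_{\mu_{k+1}}(y_k)\le K\mu_{k+1}^{3p^2-2}\le\mu_{k+1}^p .$$

This proves (b). □

**Theorem 7.1.** *Let AS.1 and AS.2 hold, together with CS.1 or CS.2. Then the degree in Algorithm 5.1 reaches a final value $p_*$, and the following hold.*

*(i) Every sufficiently late iteration is successful and takes at most $(p_*+2)\lceil\log_2(3p_*^2)\rceil$ Newton steps, each a linear system of order $n+m$.*

*(ii) The whole sequence converges to a point $x^*$, to which Theorem 6.1 applies. For all large $k$,*

$$\|x_{k+1}-x^*\|\le3p_*\|x_k-x^*\|^2,\qquad\|x_k-x^*\|\le2\cdot2^{-2^k/p_*}. \tag{7.6}$$

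*(iii) If $x^*$ is feasible, in particular if $\bar x$ is, then $\chi_k\le K2^{-2^k/p_*}$.*

*Thus, for a fixed problem and starting point, $\|x_k-x^*\|\le\varepsilon$ is reached after $O(\log\log(1/\varepsilon))$ evaluations of $f$, $H$ and their first two derivatives. In case (iii) the same is true of $\chi_k\le\varepsilon$.*

*Proof.* A tracking pair exists by Lemma 7.2 under CS.2, and by Lemmas 7.3 and 7.5 under CS.1. Lemma 7.1 shows that Step 3 is executed finitely often. Counting the Newton steps in Section 4.1 gives (i).

Let $d_k=x_{k+1}-x_k$. For large $k$, Step 2 gives

$$\|d_k\|\le\mu_k^{1/p_*},\qquad\|d_{k+1}\|\le p_*\|d_k\|^2\le\tfrac14\|d_k\|.$$

Hence $x_k$ converges to some $x^*$, and

$$\tfrac23\|d_k\|\le\|x_k-x^*\|\le\tfrac43\|d_k\|.$$

It follows that

$$\|x_{k+1}-x^*\|\le\tfrac43p_*\|d_k\|^2\le3p_*\|x_k-x^*\|^2,$$

and that $\|x_k-x^*\|\le2\mu_k^{1/p_*}$. This proves (ii).

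If $x^*$ is feasible, then $\|H(x_k)_+\|\le K\|x_k-x^*\|$. Together with Theorem 6.1(i) and (7.6), this gives (iii). The early iterations have finite total cost by Lemma 6.1, so the evaluation count follows from (i)–(iii). □

**Remark 7.1.** The proof needs only one suitable pair to recur in the list. Under CS.1 one may therefore draw $c$ once, uniformly from the unit ball, and let $N_p$ run through $1;\ 1,2;\ 1,2,3;\dots$. By Lemma 7.3, the theorem then holds with probability one.

## 8. Examples

We report no numerical experiments. The first example illustrates the scope of Theorem 7.1.

**Example 8.1.** For an integer $q\ge1$, consider the problem in $R^2$

$$\min x_1\quad\text{s.t.}\quad x_1^{2q}\le0,\quad x_2-2\le0,\quad-x_2-2\le0 .$$

Here $m>n$, the solutions fill the segment $\{0\}\times[-2,2]$, and no KKT point exists. AS.2 holds for every $\bar x$, because $P$ grows superlinearly and $f$ is linear. By Theorems 6.1 and 7.1, the iterates converge Q-quadratically to one solution, and $\chi_k\to0$ R-quadratically.

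The curve can be written down. With $e=(1,0)^T$, the strictly convex function $\Phi_\mu$ has its critical point at $x_2=c_2$ and

$$1+2q\mu^{-2}x_1^{6q-1}+\mu(x_1-c_1-\mu)=0 .$$

Take $N=6q-1$ and substitute $\mu=\tau^N$, $x_1=-\tau^2w$. This gives

$$2qw^N=1-\tau^N(\tau^2w+c_1+\tau^N),$$

so $w$ is analytic in $\tau$ by the implicit function theorem. Along the curve, $|x_1(\mu^2)|/|x_1(\mu)|^2\to(2q)^{1/N}$.

The second example shows that CS.1 cannot be replaced by infinite differentiability, whatever deterministic method is used. It adapts the adversary argument known for root finding [21].

**Example 8.2.** Take any deterministic method that evaluates $f$ and its derivatives at one point at a time, and produces an estimate $y_j$ after $j$ evaluations. We construct a nonnegative $f\in C^\infty(R)$ such that $\min\{f(x):x^2-4\le0\}$ has a single KKT point $x^*$ and

$$|y_j-x^*|\ge7^{-j}/14\quad\text{for all }j. \tag{8.1}$$

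Suppose that $I_j$ is a closed interval of length $7^{-j}$ containing none of the first $j$ evaluation points. Suppose also that these evaluations were answered by a smooth $f_j$ that vanishes on $I_j$, with $f_j'<0$ to its left and $f_j'>0$ to its right. We start from $I_0=[0,1]$ and any such $f_0$.

The answers determine $y_j$ and the next evaluation point. Cut $I_j$ into seven equal closed parts and consider the second, fourth and sixth. At most one of them contains the next point, and at most one is closer than $7^{-j}/14$ to $y_j$. Let $I_{j+1}$ be one that does neither.

Choose a smooth $\psi$ supported within distance $7^{-j}$ of $I_j$ and away from the first $j$ evaluation points. Let it vanish on $I_{j+1}$. On some neighbourhood of $I_j$, let $\psi'<0$ to the left of $I_{j+1}$ and $\psi'>0$ to its right. On the rest of the support of $\psi$, $|f_j'|$ is bounded away from zero. So for small $\delta>0$ the function $f_{j+1}=f_j+\delta\psi$ has the required signs, and $\|\delta\psi\|_{C^j}\le2^{-j}$.

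The $f_j$ converge in $C^\infty$ to a function $f$, and the intervals shrink to a point $x^*$. Near every other point the sequence $f_j$ is eventually constant, so $f'(x)$ has the sign of $x-x^*$. Hence $x^*$ is the only KKT point. The function $f$ reproduces every answer given to the method, and (8.1) follows from $x^*\in I_{j+1}$.
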